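# Exact Maximum Likelihood From Convex Relaxations in Sparse Conjoint Analysis: Sharp Outlier Exponents for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sparse maximum likelihood (ML) estimator for choice-based conjoint analysis fits a probit model under cardinality constraints on the partworths and the outliers. In practice, an $\ell_1$ relaxation is solved, rounded and refitted. Tsakonas, Jaldén, Sidiropoulos and Ottersten left open when the relaxed and ML estimates agree. We answer this question at the level of exponents, for $N$ Gaussian questions, $N^{o(1)}$ attributes, a fixed signal-to-noise ratio, active partworths that are not too small, and a budget of $N^a$ outliers placed independently of the questions. With suitable tuning, one refit returns the exact global ML solution with probability tending to one if $a<1/2$. The condition becomes $a<2/3$ if all attributes are active or the active partworths have equal magnitudes. With $t\ge2$ refits it becomes $a<2t/(2t+1)$. Above these thresholds the procedure fails, provided that the number of active attributes exceeds a constant depending on the exponents. This lower bound holds simultaneously for all values of both regularization parameters. It also covers any prespecified, polynomially long list of convex margin losses of moderate growth, including the hinge loss.**

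***Index Terms*—Conjoint analysis, maximum likelihood, convex relaxation, outliers, trimmed likelihood, lower bounds.**

## I. Introduction

Choice-based conjoint analysis (CA) infers the weights, or *partworths*, that a respondent attaches to product attributes from a sequence of binary choices. When the choices are collected without supervision, some are grossly wrong, and many attributes are irrelevant. Support vector machines (SVMs) offer one way of handling such data [2], [3]. Tsakonas *et al.* [1] instead proposed a probit model with sparse partworths and sparse outliers. They showed that its ML estimator is consistent when there are $O(N^{1-\epsilon})$ outliers among $N$ responses.

That estimator solves a combinatorial problem. The experiments in [1] therefore solve an $\ell_1$ relaxation, keep the largest partworth and outlier variables, and solve again with the sparsity pattern fixed. The conclusion of [1] asks when the relaxed and ML estimates coincide.

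The ML problem is a form of trimmed likelihood. Exact methods for trimmed estimators use hyperplane arrangements or branch-and-bound, with worst-case cost exponential in the dimension [4]–[7]. The usual heuristic alternates trimming and refitting [8]. Its guarantees for noisy data [9]–[11] bound the distance to the true parameter, and Awasthi *et al.* [11] note that their algorithm need not return a global optimum.

Closest to our analysis is the stochastic recursion of Johansen and Nielsen [12] for iterated Huber-skip regression, extended to varying cut-offs in [13]. It shows that the iterates share the first-order expansion of the Huber-skip estimator. Higher-order results for smooth multistep M-estimators appear in [14]. We borrow the idea of linearizing the refit map, but need it at the resolution of a single response. Exact agreement with an oracle estimator after finitely many convex programs is known for folded concave penalties [15], under a separation between zero and nonzero coefficients. Here the flagged and unflagged responses have no such separation.

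**Contributions:** Under the assumptions of Section II, we determine the exponent of the number of responses on which the relaxation, followed by $t$ refits, disagrees with the global ML solution. For every outlier exponent $a<1$, a constant number of convex programs gives the ML solution exactly. The main result is a matching lower bound, valid when the number of active attributes exceeds a constant. It holds even if an oracle that knows the ML solution chooses the regularization parameters and selects the loss from a prespecified list. We are not aware of earlier thresholds of this kind for trimmed estimators.

The mechanism is as follows. The score function of a convex loss is monotone, whereas the ML score drops on the $\kappa$ worst-fitting responses. The two scores must therefore differ on about $\kappa$ responses, which displaces the estimated direction by $\sqrt\kappa/N$. Margins near the cut-off are spaced $1/\kappa$ apart, so about $\kappa^{3/2}/N$ responses change sides. Each further refit multiplies this number by about $\kappa/N$.

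Section II describes the model and the estimators, and Section III states the results. Section IV analyzes a refit, Section V analyzes the convex stage, and Section VI combines the two. Section VII concludes. Supporting lemmas are proved in the Appendix.

## II. Sparse CA Model, ML Estimation & Relaxation

The responses are
$$y_i=\operatorname{sign}(d_i^\top w_0+e_i+o_i),\qquad i=1,\dots,N. \tag{1}$$
We let $N\to\infty$ under the following assumptions.

- **(A1)** The profile differences $d_i\sim\mathcal N(0,I_p)$ and errors $e_i\sim\mathcal N(0,1)$ are all independent, and $p=N^{o(1)}$.
- **(A2)** $w_0=\rho\theta_0$, where $\|\theta_0\|=1$ and $\rho>0$ is fixed. Its support $T$ has known size $s$, and its nonzero entries have magnitude at least $N^{-o(1)}$.
- **(A3)** The outlier budget is $\kappa=N^{a+o(1)}$, with $0<a<1$. A deterministic set of at most $\kappa$ responses is contaminated, each by a deterministic $o_i$ of any size or by a reversal of its sign. The other responses are called *clean*.
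- **(A4)** The box constraints below satisfy $R_w\ge\rho+1$ and $R\ge1$. Both may depend on $N$.

The two kinds of contamination in (A3) are those of the model and of the experiments in [1], where $s$ and $\kappa$ are written $\kappa_w$ and $\kappa_o$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $x_i=y_id_i$ and $\ell=-\log\Phi$, and call $x_i^\top w$ the *margin* of response $i$. The ML problem of [1] is
$$\min_{w,o}\ \sum_i\ell(x_i^\top w+y_io_i)\quad\text{s.t.}\quad \operatorname{card}(w)\le s,\ \operatorname{card}(o)\le\kappa,\ \|w\|_\infty\le R_w,\ \|o\|_\infty\le R, \tag{2}$$
and its relaxation is
$$\min_{w,o}\ \sum_i\ell(x_i^\top w+y_io_i)+\lambda_w\|w\|_1+\lambda_o\|o\|_1. \tag{3}$$

We use standard properties of the inverse Mills ratio $\psi=-\ell'=\varphi/\Phi$ (see, e.g., [16]). It is positive and convex, with bounded second derivative, and
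$$\psi'(u)=-\psi(u)(u+\psi(u))\in(-1,0),\qquad -u<\psi(u)\le1+|u|.$$
Hence $g(u)=\psi(u)-\psi(u+R)$ is nonincreasing and 1-Lipschitz, and $\psi(u)-\psi(u+1)\le g(u)\le\psi(u)$.

For a set $S$ of $\kappa$ indices, define
$$L_S(w)=\sum_{i\notin S}\ell(x_i^\top w)+\sum_{i\in S}\ell(x_i^\top w+R).$$
Let $S(w)$ index the $\kappa$ smallest margins, with ties broken arbitrarily. For $w\neq0$ it depends only on the direction of $w$.

**Proposition 1:**

(a) *The solutions of (2) correspond to the feasible minimizers $(\hat w,\hat S)$ of $L_S(w)$, with $\hat o_i=y_iR$ on $\hat S$ and zero elsewhere. They satisfy $\hat S=S(\hat w)$.*

(b) *Minimizing (3) over $o$ gives $y_io_i=(u_{\lambda_o}-x_i^\top w)_+$, where $\psi(u_\lambda)=\lambda$. This replaces $\ell$ by the convex loss $\ell_{\lambda_o}$, where $-\ell_\lambda'=\min\{\psi,\lambda\}$.*

(c) *If $\kappa>p$, then almost surely no solution of (3) with $w\ne0$ solves (2).*

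*Proof:* Part (a) holds because $\ell(u)$ and the gain $\ell(u)-\ell(u+R)$ are strictly decreasing. Part (b) is the scalar optimality condition, as in the familiar link with Huber's loss [17]. In (c), equality would force $\kappa$ margins to equal $u_{\lambda_o}-R$. Almost surely, no affine hyperplane contains more than $p$ of the $x_i$. ∎

Agreement is thus possible only after rounding. We study the procedure of [1, Sec. VII] and its iterates.

1. *Convex stage.* Compute a solution $w^0\neq0$ of (3), and let $T^0$ index its $s$ largest entries in magnitude.
2. *Refits.* For $j=1,\dots,t$, let $w^j$ minimize $L_{S(w^{j-1})}$ over vectors in the box that are supported on $T^0$.

By Proposition 1(b), $S(w^0)$ indexes the $\kappa$ largest $|o_i|$, with ties among zeros broken by margin. The output is $w^t$ together with the outlier set $S(w^{t-1})$. We measure its disagreement with ML by
$$E_t=|S(w^{t-1})\setminus\hat S|.$$
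We show below that, with probability tending to one, the ML solution is unique and has support $T$. The output then equals it exactly when $T^0=T$ and $E_t=0$.

## III. Exactness Thresholds

Let $P=I-\theta_0\theta_0^\top$, and take $\operatorname{sign}0=0$. Define $\nu=\|P\operatorname{sign}(w_0)\|$ if $s<p$, and $\nu=0$ if $s=p$. For statements about $t=1$, assume that $\nu=N^{-b+o(1)}$ with $b\in[0,\infty]$.

Thus $b=\infty$ if all attributes are active or the active partworths have equal magnitudes. For a fixed $w_0$ with an inactive attribute and unequal active magnitudes, $b=0$. Set
$$\omega_1=\max\Big\{\frac{3a}2-1,\ a-\frac12-b\Big\},\qquad \omega_t=\Big(t+\frac12\Big)a-t\quad(t\ge2). \tag{4}$$

### A. What the Relaxation Achieves

**Theorem 1:** *Assume (A1)–(A4) and fix $t\ge1$. Choose a deterministic $\lambda_o$ with*
$$(1-o(1))\,\rho\sqrt{\frac{2(1-a)\log N}{1+\rho^2}}\le\lambda_o\le\infty. \tag{5}$$
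*Take $\lambda_w=\sqrt N\log N$ if $t=1$ and $s<p$, and $\lambda_w=0$ otherwise. With probability tending to one, the ML solution is unique, its support is $T=T^0$, and*
$$E_t\le N^{\omega_t+o(1)}.$$
*In particular, if $\omega_t<0$, the output after $t$ refits is the exact ML solution.*

The choice $\lambda_o=\sqrt{2\log N}$ satisfies (5) without knowledge of $\rho$ or $a$.

### B. A Lower Bound for Convex Margin Losses

Fix $C_0\ge4$. Call a convex nonincreasing loss $\Lambda:\mathbb R\to\mathbb R$ *regular* if its negative right derivative $\chi$ satisfies
$$\chi(0)>0,\qquad \chi(2u)\le C_0\chi(u)\quad\text{for }u<0.$$
Every $\ell_\lambda$ is regular, as are the hinge, squared hinge and logistic losses.

A *menu* consists of all $\ell_\lambda$, $0<\lambda\le\infty$, and at most $N^{C_0}$ further regular losses specified before the data are seen. A *convex start* is any nonzero minimizer of
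$$\sum_i\Lambda(x_i^\top w)+\lambda_w\|w\|_1, \tag{6}$$
for any $\Lambda$ in the menu and any $\lambda_w\ge0$.

**Theorem 2:** *Assume (A1)–(A4). Fix $t\ge1$ with $\omega_t>0$, and fix $\eta\in(0,\omega_t)$. There is a constant $s_0$, depending only on $a,t,\eta,C_0$, such that the following holds for $s\ge s_0$ and any menu. With probability tending to one, every convex start $w^0$ either has $T^0\ne T$ or satisfies*
$$E_t\ge N^{\omega_t-\eta}.$$
*In particular, no convex start yields the ML solution after $t$ refits.*

The two theorems give the following thresholds.

| Number of refits | Threshold for the outlier budget |
|---|---|
| $1$, with $b=0$ | $N^{1/2}$ |
| $1$, with $b\ge1/6$ | $N^{2/3}$ |
| $2$ | $N^{4/5}$ |
| $t\ge2$ | $N^{2t/(2t+1)}$ |

*Remark 1:* The exponent $1/2$ comes from relaxing the partworth constraint. A value of $\lambda_w$ large enough to suppress an inactive attribute also rotates the active partworths. Either error changes the order of the margins.

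*Remark 2:* Theorem 1 permits $\lambda_o=\infty$. Under (A1)–(A4) and for $s\ge s_0$, the outlier variables in (3) therefore give no gain in these exponents over a start that omits them.

## IV. Analysis of a Refit

### A. Preliminaries

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $\|X\|\le N^{o(1)}Y$ with probability tending to one, simultaneously for all values of the free parameters. We write $X\asymp Y$ for bounds in both directions, and $X\ll Y$ if $X\lesssim N^{-c}Y$ for some $c>0$. The letters $c,C$ denote positive constants. Put
$$\varepsilon=\kappa/N+N^{-1/2},\qquad M=\sqrt p+\log N.$$
We work on the event $\max_i\|x_i\|<M$, whose probability tends to one. Let $\mathbb R^T$ be the space of vectors supported on $T$, and let $P_T$ project onto its subspace orthogonal to $\theta_0$.

The vector $x_i$ has density $\pi_i(\theta_0^\top x)$ relative to $\mathcal N(0,I_p)$. For clean, shifted and reversed responses, respectively,
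$$\pi_i(m)=2\Phi(\rho m),\qquad \Phi(\rho m+o_i)+\Phi(\rho m-o_i),\qquad 2\Phi(-\rho m).$$
In each case $0\le\pi_i\le2$ and $|\pi_i'|\le\rho$. We can therefore write
$$x_i=m_i\theta_0+z_i,$$
where the $z_i\sim\mathcal N(0,P)$ are independent of one another and of all the $m_i$. For a unit vector $\theta$ with $q=\theta^\top\theta_0$, a clean margin $x_i^\top\theta$ has density
$$f_\theta(u)=2\varphi(u)\Phi(\beta u),\qquad \beta=\frac{\rho q}{\sqrt{1+\rho^2(1-q^2)}}. \tag{7}$$
For a set $\mathcal C$, let $n(\mathcal C)=\sum_i\Pr(x_i\in\mathcal C)$. Such population quantities are computed for fixed arguments, after which random arguments may be substituted.

The next four lemmas are proved in the Appendix.

**Lemma 1:** *Let $U$ be a deterministic scalar- or $\mathbb R^p$-valued function with $\|U(x)\|\le C(1+\|x\|)^2$. Uniformly over halfspaces and differences of two halfspaces $\mathcal C$,*
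$$\sum_i\big[(U1_{\mathcal C})(x_i)-\mathbb E(U1_{\mathcal C})(x_i)\big]=\tilde O\big(1+\sqrt{n(\mathcal C)}\big).$$

**Lemma 2:** *Let $L(w)=\sum_i\ell_i(x_i^\top w)$. Suppose that the $\ell_i$, which may depend on the data, are convex with 1-Lipschitz derivatives and $|\ell_i'|\le\psi$. Suppose also that all but $\tilde O(\kappa)$ of them equal $\ell$ on $[\rho m_i-1,\rho m_i+1]$.*

(a) *$L$ is strongly convex within distance $\sqrt\varepsilon$ of $w_0$. For $0\le\lambda_w\le\sqrt N\log N$, any $w$ at which $L+\lambda_w\|\cdot\|_1$ is no larger than at $w_0$ satisfies $\|w-w_0\|\lesssim\varepsilon$.*

(b) *Let $w,w'\in\mathbb R^T$ be within $\tilde O(\varepsilon)$ of $w_0$, with directions $\theta,\theta'$, and let $G=[\nabla L(w')-\nabla L(w)]_T$. For a constant $c_0=c_0(\rho)>0$,*
$$\theta'-\theta=c_0PG/N+\tilde O(\varepsilon\|G\|/N).$$

**Lemma 3:** *Uniformly over unit vectors $\theta$ and functions $h$ with supremum norm and total variation $\tilde O(1)$,*
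$$\frac1N\sum_ih(x_i^\top\theta)x_i=B\theta_0-A\theta+\xi,\qquad \|\xi\|\lesssim N^{-1/2}. \tag{8}$$
*Here $A=-\int\bar f_\theta\,dh$, where $\bar f_\theta$ is the average density of the $x_i^\top\theta$. If $h\ge0$ everywhere and $h\ge1$ on $[-1,0]$, then $B\ge c$. If $\|\theta-\theta_0\|\lesssim N^{-1/2}$, then*
$$P\xi=\frac1N\sum_ih(m_i)z_i+\tilde O(N^{-3/4}). \tag{9}$$
*At a jump of $h$, each summand may use any value between the one-sided limits.*

Let $\Theta$ be the hemisphere of unit vectors with $\theta^\top\theta_0\ge0$. Let $\tau(\theta)$ be the $\kappa$th smallest of the $x_i^\top\theta$.

**Lemma 4:** *Uniformly over $\theta\in\Theta$, $\tau(\theta)\to-\infty$ and $|\tau(\theta)|=O(\sqrt{\log N})$. Moreover,*
$$Nf_{\theta'}(u)\asymp\kappa\quad\text{for }\theta'\in\Theta,\ \|\theta'-\theta\|\le1/M,\ |u-\tau(\theta)|\le1. \tag{10}$$
*For such $\theta'$ and an interval $I$ of such $u$, the slab $\{x:x^\top\theta'\in I\}$ has expected count $\asymp\kappa|I|$. Its actual count is $\lesssim1+\kappa|I|$, and is $\gtrsim\kappa|I|$ when $\kappa|I|\gg1$.*

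By Lemma 2(a), every ML solution and every refit on $T$ lies within $\tilde O(\varepsilon)$ of $w_0$. It therefore has support $T$, lies inside the box, and is stationary on $\mathbb R^T$.

Fix an ML solution $\hat w=\hat r\hat\theta$, with $\|\hat\theta\|=1$, and put $\hat\tau=\tau(\hat\theta)$. Its normalized score is $\hat h=k_{\hat r,\hat\tau}$, where
$$k_{r,\tau}(u)=\big[\psi(ru)-g(ru)1\{u\le\tau\}\big]/\psi(0). \tag{11}$$
Here and below, scores are held constant on $u\le-M$, which does not affect their values on the data. Stationarity and Lemma 3 give $\hat A\hat\theta=\hat B\theta_0+\hat\xi_T$ with $\hat B\ge c$. Consequently,
$$\hat A\ge c,\qquad \hat AP_T\hat\theta=P_T\hat\xi,\qquad \|\hat\theta-\theta_0\|\lesssim N^{-1/2}. \tag{12}$$

### B. The Refit Map

A refit contracts toward the ML direction. For the lower bound we also need to know that the contraction is no faster than $\kappa/N$.

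**Lemma 5:** *Let $\theta\in\Theta$ and $\delta=\|\theta-\hat\theta\|$. Let $\theta^+$ be the direction of the minimizer of $L_{S(\theta)}$ on $\mathbb R^T$.*

(a) *$|S(\theta)\setminus\hat S|\lesssim1+\kappa\delta$. If $\kappa\delta\gg1$, then also $|S(\theta)\setminus\hat S|\gtrsim\kappa\delta$.*

(b) *For a scalar $\mu\asymp\kappa/N$,*
$$\theta^+-\hat\theta=\mu P_T(\theta-\hat\theta)+\tilde O\Big(\frac{1+\sqrt{\kappa\delta}+\varepsilon\kappa\delta}{N}\Big). \tag{13}$$
*In particular,*
$$\|\theta^+-\hat\theta\|\lesssim(1+\kappa\delta)/N. \tag{14}$$

*Proof:* Write $q=\theta^\top\theta_0$ and $\hat q=\hat\theta^\top\theta_0$. Since $q+\hat q\ge1/2$ and $|q^2-\hat q^2|\le2\|P(\theta-\hat\theta)\|$,
$$\delta\le5\|P(\theta-\hat\theta)\|. \tag{15}$$

Up to at most $p$ ties, $S(\theta)$ and $\hat S$ are cut out by the halfspaces $\{x^\top\theta\le\tau(\theta)\}$ and $\{x^\top\hat\theta\le\hat\tau\}$. We have $|\tau(\theta)-\hat\tau|\le M\delta$. Inside the ball of radius $M$, the symmetric difference of the halfspaces therefore lies in $\{|x^\top\hat\theta-\hat\tau|\le2M\delta\}$.

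If $2M\delta\le1$, Lemma 4 bounds the expected and actual counts of the symmetric difference by $\tilde O(1+\kappa\delta)$. Otherwise the same bound holds because each halfspace has counts $\tilde O(\kappa)$. This proves the upper bound in (a).

Next define $Z(\theta)=\sum_{i\in S(\theta)}g(\rho m_i)z_i$, using $\hat S$ at $\hat\theta$. Integrating first over $z_i$ gives
$$\sum_i\mathbb E\big[g(\rho m_i)z_i1\{x_i^\top\theta\le u\}\big]=-\gamma(\theta,u)P\theta,$$
where
$$\gamma(\theta,u)=\varphi(u)\sum_i\mathbb E\big[g(\rho W)\pi_i(W)\big],\qquad W=qu+\|P\theta\|V,\quad V\sim\mathcal N(0,1).$$
We need three bounds on $\gamma$ in the region of (10).

*Upper bound.* Contaminated responses contribute $\tilde O(\kappa)$. For clean responses, truncation at $|V|\le\log N$ bounds the total by $\tilde O(Nf_\theta(u))+o(1)$. Thus $\gamma\lesssim\kappa$.

*Lower bound.* A clean term equals $f_\theta(u)$ times the mean of $g(\rho W)$ under the law of $W$ reweighted by $\Phi(\rho W)$. If $W$ has mean zero, the reweighting factor is at most two, so the mass above one is at most $2\Phi(-1)<1/2$. Lowering the mean to $qu\le0$ can only reduce that mass, by the monotone likelihood ratio property. Since $g(\rho W)\ge\psi(\rho)-\psi(\rho+1)$ on $W\le1$, we get $\gamma\gtrsim\kappa$.

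*Smoothness.* The derivative of $g(\rho m)\pi_i(m)$ is bounded in magnitude by $C(1+m^2)\pi_i(m)$ for clean responses, and by $C(1+|m|)$ for the others. The same truncation shows that $\gamma$ has derivatives $\tilde O(\kappa)$ with respect to $u$ and to the angle between $\theta$ and $\theta_0$. Therefore
$$|\gamma(\theta,\tau(\theta))-\gamma(\hat\theta,\hat\tau)|\lesssim\kappa\delta.$$
When $2M\delta>1$, this follows directly from $\gamma\lesssim\kappa$.

Apply Lemma 1 to the two differences of the halfspaces, and use $\|P\hat\theta\|\lesssim N^{-1/2}$. With $\gamma=\gamma(\theta,\tau(\theta))\asymp\kappa$, we obtain
$$Z(\theta)-Z(\hat\theta)=-\gamma P(\theta-\hat\theta)+\tilde O\big(1+\sqrt{\kappa\delta}+\kappa\delta N^{-1/2}\big). \tag{16}$$
If $\kappa\delta\gg1$, then by (15) this vector has norm $\gtrsim\kappa\delta$. Each exchanged index contributes $\tilde O(1)$ to it, which proves the lower bound in (a).

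Finally, apply Lemma 2(b) to $L_{S(\theta)}$ at $\hat w$ and at the refit. Since $\hat w$ is stationary for $L_{\hat S}$,
$$G=\Big[\sum_{i\in\hat S}g(x_i^\top\hat w)x_i-\sum_{i\in S(\theta)}g(x_i^\top\hat w)x_i\Big]_T.$$
Part (a) gives $\|G\|\lesssim1+\kappa\delta$. Since $|x_i^\top\hat w-\rho m_i|\lesssim\varepsilon$,
$$PG=-P_T\big(Z(\theta)-Z(\hat\theta)\big)+\tilde O\big(\varepsilon(1+\kappa\delta)\big).$$
Together with (16), this yields (13) with $\mu=c_0\gamma/N$. ∎

### C. The Gap at the ML Cut-Off

To pass from approximation to equality, we need a gap between the last flagged margin and the first unflagged one. The argument is in the spirit of the winner-gap bounds of smoothed analysis [18]. We handle the dependence of $\hat\theta$ on the data by deleting two responses.

**Lemma 6:** *With probability tending to one, the ML solution is unique, and $S(\theta)=\hat S$ whenever $\kappa\|\theta-\hat\theta\|\ll1$.*

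*Proof:* Fix $0<\eta<1-a$ and put $\Delta=N^{-\eta}/\kappa$. We show that the $\kappa$th and $(\kappa+1)$th smallest margins at $\hat\theta$ differ by more than $\Delta$.

Let $\theta^{ij}$ be the direction of an ML solution on $\mathbb R^T$ computed without responses $i$ and $j$, with the same budget $\kappa$. Lemma 2 applies to its objective, which differs from $L_{S(\theta^{ij})}$ in $\tilde O(1)$ terms. Hence $\|(\theta^{ij})^+-\theta^{ij}\|\lesssim1/N$. By (14) and $\kappa\ll N$, simultaneously for all pairs,
$$\|\theta^{ij}-\hat\theta\|\lesssim1/N\ll\Delta. \tag{17}$$
Let $\tau^{ij}$ be the $\kappa$th smallest of $x_k^\top\theta^{ij}$ over $k\ne i,j$.

Suppose that $i,j$ occupy positions $\kappa,\kappa+1$ at $\hat\theta$, and that their margins differ by at most $\Delta$. By Lemma 4, the margin in position $\kappa+2$ is within $N^{\eta/3}/\kappa$ of $\hat\tau$. Thus (17) gives
$$|x_i^\top\theta^{ij}-\tau^{ij}|\le2N^{\eta/3}/\kappa,\qquad |(x_i-x_j)^\top\theta^{ij}|\le2\Delta. \tag{18}$$
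By (10), both margins also lie in the set $\{u:Nf_{\theta^{ij}}(u)\le N^{\eta/6}\kappa\}$.

The pair $(\theta^{ij},\tau^{ij})$ is independent of $(x_i,x_j)$. On the set just described, the conditional density of margin $i$ is at most $D_i$, where $D_i=N^{\eta/6}\kappa/N$ for clean responses and $D_i=1$ otherwise. The probability that some pair satisfies (18) with both margins in that set is at most
$$16\Big(\sum_iD_i\Big)^2\frac{N^{\eta/3}\Delta}{\kappa}\le64N^{-\eta/3}\to0.$$

This proves the gap. Margins move by at most $M\|\theta-\hat\theta\|$, and $\eta$ can be arbitrarily small, so the claim about $S(\theta)$ follows.

Any other ML direction satisfies $\theta^+=\theta$, so (14) puts it within $\tilde O(1/N)$ of $\hat\theta$. It has the same outlier set, and the two solutions agree by Lemma 2(a). ∎

## V. Analysis of the Convex Stage

### A. Optimality Conditions

Let $r\theta$ be any convex start, with $\|\theta\|=1$. Its normalized score $h(u)=\chi(ru)/\chi(0)$ is nonnegative and nonincreasing, with $h(0)=1$. Optimality in (6) means that
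$$\frac1N\sum_ih(x_i^\top\theta)x_i=\lambda\zeta,\qquad \lambda=\frac{\lambda_w}{N\chi(0)},\quad \zeta\in\partial\|\theta\|_1,$$
with intermediate values allowed at jumps of $h$.

Taking the inner product with $\theta$ gives $\sum_ih(x_i^\top\theta)x_i^\top\theta\ge0$. By (7) and Lemma 1, at least $cN$ margins are below $-1$, whatever $\theta$ is. The positive margins contribute at most $NM$, so $h(-1)\lesssim1$. Regularity then gives $h(-M)\le C_0^{1+\log_2M}h(-1)\lesssim1$. Lemma 3 therefore applies to all convex starts at once:
$$A\theta+\lambda\zeta=B\theta_0+\xi,\qquad 0\le A\lesssim1,\quad B\ge c. \tag{19}$$

On $T$, the right side has the signs of $\theta_0$ by (A2). Hence $\theta_j\theta_{0j}\ge0$ for every $j$, and $\theta\in\Theta$. If $\lambda\lesssim N^{-1/2}$, then (19) gives $A\ge c$ and $\|\theta-\theta_0\|\lesssim N^{-1/2}$. If $\theta_j\ne0$ for some $j\notin T$, then $\lambda\le|\xi_j|\lesssim N^{-1/2}$. Thus
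$$\theta\in\mathbb R^T\qquad\text{or}\qquad\|\theta-\theta_0\|\lesssim N^{-1/2}. \tag{20}$$

Whenever $\|\theta-\theta_0\|\lesssim N^{-1/2}$, we have $\zeta_T=\operatorname{sign}(w_0)_T$. Put
$$\alpha=A/\hat A\lesssim1,\qquad v_i=h(m_i)-\alpha\hat h(m_i).$$
Combining (9), (12) and (19) gives the comparison identity
$$AP_T(\theta-\hat\theta)+\lambda P\operatorname{sign}(w_0)=\frac1NP_T\sum_iv_iz_i+\tilde O(N^{-3/4}). \tag{21}$$

The vector $v$ depends on the $z_i$, but it ranges over a small family. This gives the next lemma, proved in the Appendix.

**Lemma 7:** *Uniformly over these vectors $v$, we have $\|\sum_iv_iz_i\|\lesssim1+\|v\|$. There is also a constant $C_1=C_1(C_0)$ with the following property. If $\eta>0$ is fixed and $Q$ is a deterministic orthogonal projection with $Q\theta_0=0$ and rank at least $(C_1+1)/\eta$, then uniformly*
$$\|v\|\lesssim N^\eta\Big(1+\Big\|Q\sum_iv_iz_i\Big\|\Big).$$

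### B. Accuracy of the $\ell_1$ Relaxation

**Lemma 8:** *Assume (5), and let $\lambda_w\in\{0,\sqrt N\log N\}$. With probability tending to one, the solution of (3) is unique and has $T^0=T$. Its direction satisfies $\|\theta-\hat\theta\|\lesssim N^{-1/2}$ and*
$$\|P_T(\theta-\hat\theta)\|\lesssim\frac{\sqrt\kappa+N^{1/4}+\lambda_w\|P\operatorname{sign}(w_0)\|}{N}. \tag{22}$$
*If $\lambda_w=\sqrt N\log N$, it is supported on $T$.*

*Proof:* We have $u_{\lambda_o}\le1-\lambda_o$. For $u\le-1$, both $f_{\theta_0}(u)$ and its lower tail integral are at most $e^{-(1+\rho^2)u^2/2}$. By (5) and Lemma 1, only $\tilde O(\kappa)$ indices satisfy $\rho m_i-1<u_{\lambda_o}$. Lemma 2(a) now gives existence, uniqueness, $T^0=T$ and $|r-\rho|\lesssim\varepsilon$. Since $\lambda\lesssim N^{-1/2}$, we also have $A\ge c$ and $\|\theta-\theta_0\|\lesssim N^{-1/2}$.

Let $u_*=\max\{\hat\tau,u_{\lambda_o}/r\}$. The preceding tail bound and Lemma 4 give $f_{\theta_0}(u_*)\lesssim\kappa/N$, and only $\tilde O(\kappa)$ of the $m_i$ are at most $u_*$. Also,
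$$|h(u)-\hat h(u)|\lesssim\varepsilon+1\{u\le u_*\}.$$
Both $\bar f_\theta$ and $\bar f_{\hat\theta}$ are uniformly within $\tilde O(\varepsilon)$ of $f_{\theta_0}$, which is increasing on the negative axis. Integration by parts yields
$$A-\hat A=\int(h-\hat h)f_{\theta_0}'\,du+\tilde O(\varepsilon)=\tilde O(\varepsilon).$$
Hence $|\alpha-1|\lesssim\varepsilon$ and $\|v\|^2\lesssim N\varepsilon^2+\kappa\lesssim\kappa$. Now (22) follows from (21) and Lemma 7.

The support claim uses the primal-dual witness argument [19]. The minimizer restricted to $\mathbb R^T$ is independent of the standard normal variables $x_{ij}$, $j\notin T$. Its loss derivatives are bounded by $2+\rho|m_i|$, so their squares sum to $O(N)$. All partial derivatives of the loss outside $T$ are therefore $O(\sqrt{N\log N})<\lambda_w$. The restricted minimizer is thus the global one. ∎

### C. The Cost of Convexity

**Lemma 9:** *Let $a>1/2$, $0<\eta<a/2-1/4$, and $s\ge2+2(C_1+1)/\eta$. With probability tending to one, every convex start satisfies*
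$$\|P_T(\theta-\hat\theta)\|\ge N^{-\eta}\sqrt\kappa/N \tag{23}$$
*and*
$$\|\theta-\hat\theta\|\ge N^{-\eta}\nu/\sqrt N. \tag{24}$$

*Proof:* Note that $\nu\le\sqrt s\lesssim1$. If either bound fails, then (12), (15) and (20) give $\|\theta-\theta_0\|\lesssim N^{-1/2}$, so (21) holds.

Let $Q$ project onto the vectors in $\mathbb R^T$ orthogonal to both $\theta_0$ and $\operatorname{sign}(w_0)$. Its rank is at least $s-2$, and it removes the penalty term from (21). Lemma 7, with $\eta/2$ in place of $\eta$, gives
$$\|v\|\lesssim N^{\eta/2}\big(N\|P_T(\theta-\hat\theta)\|+N^{1/4}\big). \tag{25}$$

*Proof of (23).* If (23) fails, then (25) implies $\|v\|\ll\sqrt\kappa$. We show that monotonicity of $h$ forces $\|v\|\gtrsim\sqrt\kappa$.

On $[-1,0]$, we have $h\ge1$ and $\hat h\le C$. Hence, for some constant $c_1>0$,
$$\alpha\le c_1\quad\Longrightarrow\quad\|v\|^2\ge cN. \tag{26}$$
Suppose that $\alpha>c_1$. By (11), $\hat h$ jumps upward at $\hat\tau$ by at least $[\psi(0)-\psi(1)]/\psi(0)$. On each side of the jump it is Lipschitz with a bounded constant. There is therefore a constant $c_2\in(0,1)$ such that
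$$\hat h(u')-\hat h(u)\ge c_2\quad\text{whenever}\quad\hat\tau-c_2\le u<\hat\tau<u'\le\hat\tau+c_2.$$
Since $h(u)\ge h(u')$,
$$(h-\alpha\hat h)(u)-(h-\alpha\hat h)(u')\ge c_1c_2.$$
It follows that $|h-\alpha\hat h|\ge c_1c_2/2$ throughout at least one of these two intervals. Each contains $\gtrsim\kappa$ of the $m_i$, by Lemma 4 and (12). Thus $\|v\|^2\gtrsim\kappa$, a contradiction.

*Proof of (24).* By (23), we may assume $\nu\ge\sqrt{\kappa/N}$. In particular $s<p$, and we fix $j\notin T$.

If (24) fails, then (25) gives $\|v\|\lesssim N^{-\eta/2}\nu\sqrt N$. Hence $\alpha>c_1$ by (26). Substituting in (21), using Lemma 7 and dividing by $\nu$, we find $\lambda\lesssim N^{-1/2-\eta/2}$.

Since $\hat\theta_j=0$, we also have $|\theta_j|\lesssim N^{-1/2-\eta}$. Coordinate $j$ of (19) then gives $|\xi_j|\ll N^{-1/2}$. Now use (9), the identity $h(m_i)=\alpha\hat h(m_i)+v_i$, and Lemma 7 to obtain
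$$\Big|\sum_i\hat h(m_i)z_{ij}\Big|\ll\sqrt N. \tag{27}$$

This event no longer involves the convex start. With probability tending to one, the ML solution equals the one computed from the coordinates in $T$ alone. Conditionally on those coordinates, the corresponding sum in (27) is Gaussian with variance at least $cN$. So (27) has probability tending to zero. ∎

## VI. Proofs of the Theorems

Let $\theta^j$ be the direction of $w^j$, and put $\delta_j=\|\theta^j-\hat\theta\|$. When $T^0=T$, all these directions lie in $\Theta$, and $\theta^{j+1}=(\theta^j)^+\in\mathbb R^T$.

*Proof of Theorem 1:* Uniqueness and the support claims follow from Lemmas 2, 6 and 8. By Lemmas 5(a) and 6, it suffices to show that $\kappa\delta_{t-1}\lesssim N^{\omega_t}+N^{-c}$ for some $c>0$.

For $t=1$, the start lies in $\mathbb R^T$. By (15) and (22),
$$\kappa\delta_0\lesssim\frac{\kappa^{3/2}}N+\frac{\kappa}{N^{3/4}}+\frac{\nu\kappa}{\sqrt N}.$$
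The middle term is $\lesssim$ the first if $a\ge1/2$, and is $\ll1$ otherwise. This proves the claim.

For $t\ge2$, we have $\lambda_w=0$ and $\delta_0\lesssim N^{-1/2}$. If $a<3/4$, then (14) already gives $\kappa\delta_1\ll1$. If $a\ge3/4$, then (13) and (22) give
$$\kappa\delta_1\lesssim\frac\kappa N\Big(\frac{\kappa^{3/2}}N+1+\frac{\kappa^{1/2}}{N^{1/4}}+\frac{\kappa^2}{N^{3/2}}\Big)\lesssim\frac{\kappa^{5/2}}{N^2}.$$
In either case, (14) gives $\kappa\delta_{j+1}\lesssim(\kappa/N)(1+\kappa\delta_j)$. Applying this $t-2$ times proves the claim. ∎

*Proof of Theorem 2:* The condition $\omega_t>0$ implies $a>1/2$. Apply Lemma 9 with a sufficiently small $\eta'<\eta$, which determines $s_0$.

For $t=1$, (23) and (24) give $\kappa\delta_0\gtrsim N^{\omega_1-\eta'}\gg1$. Lemma 5(a) completes this case.

For $t\ge2$, we have $a>4/5$. Require also that $\eta'<\min\{a-3/4,(1-a)/2\}$, and suppose that $T^0=T$. Put $D=\|P_T(\theta^0-\hat\theta)\|$. By (23),
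$$\kappa D\ge N^{-\eta'}\kappa^{3/2}/N\gg1.$$
We check that
$$1+\sqrt{\kappa\delta_0}+\varepsilon\kappa\delta_0\ll\kappa D. \tag{28}$$
In the first case of (20), this follows from $\delta_0\le5D$. In the second case, the left side is $\tilde O(\kappa^{1/2}N^{-1/4}+\kappa^2N^{-3/2})$, and (28) follows from the choice of $\eta'$.

The linear term therefore dominates in (13), and $\kappa\delta_1\gtrsim N^{\omega_2-\eta'}$. For $j\ge1$ we have $\theta^j\in\mathbb R^T$, so (13) and (15) give $\delta_{j+1}\gtrsim(\kappa/N)\delta_j$ as long as $\kappa\delta_j\gg1$. Since $\omega_2\ge\dots\ge\omega_t>\eta'$, induction yields
$$\kappa\delta_{t-1}\gtrsim N^{\omega_t-\eta'}.$$
Lemma 5(a) now gives $E_t\ge N^{\omega_t-\eta}$. Every bound used is uniform over convex starts. ∎

## VII. Conclusion & Future Work

Under (A1)–(A4), the combinatorial ML estimator of [1] is obtained exactly, with probability tending to one, from a number of convex programs that depends only on the outlier exponent. When enough attributes are active, the thresholds cannot be improved by better tuning or by selecting another regular convex margin loss from a menu. These statements concern agreement with the ML solution. They do not imply that the relaxation has a large estimation error.

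Several cases remain open. Our bounds are sharp in the exponent and do not settle exactness at $\omega_t=0$. The constant $s_0$ has not been optimized, so the lower bound does not cover small supports such as $s=3$ in the experiments of [1]. We have not treated polynomially many attributes, outliers chosen after seeing the questions, or conic relaxations such as [5], which are not of the form (6).

## Appendix

### A. Proof of Lemma 1

Restrict to $\|x\|\le M$, which changes the summed expectations by $o(1)$. Take an $N^{-3}$-net of the unit normals and offsets of the relevant halfspaces. Its logarithmic size is $O(p\log N)=N^{o(1)}$.

Within the ball, each $\mathcal C$ differs from a net set only inside two net slabs of width $N^{-2}$. Each such slab has expected count $O(1/N)$, because all margin densities are at most one. The summands are $O(M^2)$, and their total variance is $O(M^4n(\mathcal C))$. Apply Bernstein's inequality to each coordinate, each net set and each slab count, and take a union bound. ∎

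### B. Proof of Lemma 2

For clean responses, the vectors $\ell'(\rho m_i)x_i$ are independent and centered. Each contaminated or modified term changes the gradient by $\tilde O(1)$. Chebyshev's inequality gives $\|\nabla L(w_0)\|\lesssim\sqrt N+\kappa=N\varepsilon$.

Let $w,w'$ be within distance $r\le1/M$ of $w_0$. Then
$$\nabla L(w')-\nabla L(w)=\sum_ic_ix_ix_i^\top(w'-w),$$
where $c_i\in[0,1]$ are difference quotients of $\ell_i'$. For all but $\tilde O(\kappa)$ indices, $c_i=\ell''(\rho m_i)+O(Mr)$. Another use of Chebyshev's inequality gives
$$\frac1N\sum_ic_ix_ix_i^\top=H+\tilde O(\varepsilon+r),\qquad H=H_1\theta_0\theta_0^\top+H_2P.$$
Here $H_1=\mathbb E[m^2\ell''(\rho m)]$ and $H_2=\mathbb E[\ell''(\rho m)]$, for a clean $m$, are positive constants.

Thus $L$ is $cN$-strongly convex on the ball of radius $\sqrt\varepsilon$. The penalty has Lipschitz constant $\lambda_w\sqrt p\lesssim N\varepsilon$, so (a) follows by convexity along rays from $w_0$.

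For (b), $H$ leaves $\mathbb R^T$ invariant, so $w'-w=H^{-1}G/N+\tilde O(\varepsilon\|G\|/N)$. The derivative of $w/\|w\|$ on the segment is $P/\rho+\tilde O(\varepsilon)$. This proves (b) with $c_0=1/(\rho H_2)$. ∎

### C. Proof of Lemma 3

We use Gaussian integration by parts, as is standard for single-index models [20]. The expectation of the left side of (8) is $B\theta_0-A\theta$, with the stated $A$ and
$$B=\frac1N\sum_i\mathbb E\big[h(\theta^\top d)\pi_i'(\theta_0^\top d)\big],\qquad d\sim\mathcal N(0,I_p).$$
For clean responses, $\pi_i'(m)=2\rho\varphi(\rho m)>0$. Under the stated conditions on $h$, each clean term is at least a positive constant, uniformly in $\theta$. The other terms contribute $\tilde O(\kappa/N)$, so $B\ge c$.

Away from its jumps, $h$ is a constant plus an integral of the functions $1\{\,\cdot\le u\}$ against a signed measure of total variation $\tilde O(1)$. At most $p$ margins equal any given $u$, so the choices at jumps change the sums by $\tilde O(1)$. It therefore suffices to treat these indicators uniformly in $u$.

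Lemma 1 gives $\|\xi\|\lesssim N^{-1/2}$. If $\|\theta-\theta_0\|\lesssim N^{-1/2}$, the symmetric difference of $\{x^\top\theta\le u\}$ and $\{x^\top\theta_0\le u\}$ has expected count $\tilde O(\sqrt N)$. By Lemma 1, replacing $\theta$ by $\theta_0$ changes the centered sum by $\tilde O(N^{1/4})$. Since $\mathbb E[1\{m_i\le u\}z_i]=0$, (9) follows. ∎

### D. Proof of Lemma 4

The halfspace $\{x^\top\theta\le\tau(\theta)\}$ contains between $\kappa$ and $\kappa+p$ points. By Lemma 1, its expected count is $(1+o(1))\kappa$. Since this is $o(N)$, (7) forces $\tau(\theta)\to-\infty$ uniformly.

Contaminated responses contribute at most $2\kappa\Phi(\tau(\theta))=o(\kappa)$ to that count. The clean distribution function therefore satisfies $NF_\theta(\tau(\theta))=(1+o(1))\kappa$. Since $F_\theta\le2\Phi$, we get $|\tau(\theta)|=O(\sqrt{\log N})$.

For $u\le-1$ and $0\le\beta\le\rho$,
$$|u|\le\partial_u\log f_\theta(u)\le C|u|,\qquad |\partial_\beta\log f_\theta(u)|\le Cu^2.$$
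The first pair of bounds gives $cf_\theta(u)/|u|\le F_\theta(u)\le f_\theta(u)$. Since $\beta$ is Lipschitz in $\theta$, the bounds also show that $\log f$ varies by $O(\sqrt{\log N})$ over the region in (10). This proves (10).

Contaminated responses add at most $\kappa|I|$ to the expected count of a slab. The statements about actual counts follow from Lemma 1. ∎

### E. Proof of Lemma 7

Condition on the $m_i$. Each $v$ belongs to the family of vectors $(h(m_i)-\alpha k_{r',\tau}(m_i))_i$, where $\alpha\in[0,N]$, $r'\in[0,2\rho]$, $\tau\in\mathbb R$, and $h$ is a normalized menu score with $h(-M)\le N$. This family depends only on the $m_i$. We show that it has a $1/N$-net in the supremum norm with at most $N^{C_1}$ elements.

The cut-off $\tau$ produces at most $N+1$ patterns, and polynomial grids suffice for $\alpha$ and $r'$. For $h$, observe that a curve in $[0,N]^N$ whose coordinates are all monotone has $\ell_1$-length at most $N^2$. Such a curve has a net of polynomial size at any inverse-polynomial accuracy. There are three cases.

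1. *A single loss.* Each coordinate $\chi(rm_i)/\chi(0)$ is monotone in $r$, so the observation applies. This covers the $N^{C_0}$ additional losses.
2. *The losses $\ell_\lambda$ with $\lambda\ge\psi(0)$.* Here $h(m_i)=\min\{\psi(rm_i)/\psi(0),N,\lambda'\}$ for some $\lambda'\in[1,N]$. Combine a monotone curve with a grid for $\lambda'$.
3. *The losses $\ell_\lambda$ with $\lambda<\psi(0)$.* Unless all coordinates equal one, let $m_j$ be the smallest $m_i$ with $h(m_i)<1$. Then $m_j>0$, the coordinates with $m_i<m_j$ equal one, and the others equal $h(m_j)\psi(rm_i)/\psi(rm_j)$. These ratios are nonincreasing in $r$, because $-u\psi'(u)/\psi(u)=u(u+\psi(u))$ is increasing for $u>0$. Combine the $N$ choices of $j$, a grid for $h(m_j)$, and a monotone curve.

For each net vector, $\sum_iv_iz_i\sim\mathcal N(0,\|v\|^2P)$. Gaussian tails and a union bound give the first assertion on the net. For nonzero $v$,
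$$\Pr\Big(\Big\|Q\sum_iv_iz_i\Big\|\le N^{-\eta}\|v\|\Big)\le N^{-\eta\operatorname{rank}Q}\le N^{-C_1-1},$$
which gives the second. Passing from the net to the whole family changes the sums by at most $M$, and $\|v\|$ by at most one. ∎
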